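# Selected-Bag Regression: Wald Inference for Any Bounded Learner under Poisson Sampling, at No First-Order Cost in Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Poisson sampling, the sample-split regression (SREG) estimator is design-unbiased for every learner, but its Wald interval can fail when the learner is inconsistent. We show that this can be repaired without assuming consistency or stability, and without a first-order increase in variance. The *Selected-Bag REGression* (SBREG) estimator refits the learner on subsamples and averages the fits that jointly minimize an estimate of the design variance. We assume inclusion probabilities bounded away from zero and one, a bounded fourth moment of the outcome, and bounded predictions. SBREG and its variance estimator are exactly unbiased. Its studentized error is asymptotically standard normal unless the estimated variance degenerates. Its variance plus its mean squared distance from SREG is at most the variance of SREG, up to $o(N)$ for a population of size $N$. The guarantees are uniform over populations and learners. The tuning constants are drawn from a universal law obtained by compactness, so no convergence rate is given.

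## 1 Introduction

The appeal of model-assisted estimation is that the predictions affect precision, while validity rests on the sampling design. For bias, cross-fitting delivers this separation under Poisson sampling. For confidence intervals it does not, because their justification depends on how the learner behaves.

Kwon, Yang and Kim (2026) prove asymptotic normality of the $K$-fold SREG estimator when the out-of-fold predictions converge to a fixed function. An, Dagdoug, Haziza and Tillé (2026) develop a general theory under the same kind of condition. In both papers the estimator is equivalent to an oracle difference estimator. That equivalence is lost when the fitted values keep a nonvanishing random component. This happens for least squares with dimension proportional to the sample size, for nearest-neighbor rules, and for selection among equally good models.

Without convergence, two things go wrong. Different folds become correlated, and a few sample statistics may move all predictions at once. The first changes the variance and can be corrected explicitly. The second changes the shape of the limit law, and it survives averaging over all splits.

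This paper shows that the second effect can be removed for every bounded learner. We fit the learner on many subsamples, or *bags*, and select a set of bags whose average has the smallest estimated variance. The best achievable average turns out to be almost independent of the statistics that caused the non-normality.

Earlier results beyond consistency restrict the learner or the training data. Jiang, Mukherjee, Sen and Sur (2022) and Lu, Yang and Wang (2025) treat particular high-dimensional regression fits. Fava (2026) proves a central limit theorem for nonregular cross-fitting under a locality condition. Sequential estimators in the style of Raj (1956) and Luedtke and van der Laan (2016) obtain a martingale by training only on earlier observations, so early residuals come from small training sets.

Sanguiao Sande and Zhang (2021) average over splits and prove design consistency under stability conditions. Riaño (2026) notes that interval estimation in their framework remains open. Bagging (Breiman, 1996) stabilizes every bounded learner (Soloff, Barber and Willett, 2024), but Example 2 below shows that this is not enough for normality. Our selection step combines ensemble selection (Caruana et al., 2004) with variance-targeted fitting (Rubin and van der Laan, 2008). To our knowledge, it has not been observed that such selection restores a normal limit.

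For Poisson sampling, under the boundedness conditions (A1)–(A3) of Section 4, the contributions are:

1. an exactly unbiased estimator with a studentized normal limit for arbitrary learners, whenever its estimated variance is nondegenerate;
2. a Rao–Blackwell-type inequality showing that it asymptotically dominates SREG, and SREG averaged over all splits, at every population;
3. the consequence that SREG can depart from a centered mixed normal law only to the extent that it is inefficient.

These results use a randomized tuning rule whose existence we prove but which we do not give explicitly.

Section 2 describes the two failures. Section 3 defines the estimator, and Section 4 states the theory. Section 5 transfers the coverage guarantee to fixed-size designs, and Section 6 concludes. Proofs are in the supplementary material that follows.

## 2 Basic Setup

### 2.1 Finite-population framework and target estimand

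Let $U=\{1,\dots,N\}$ carry fixed outcomes $y_i$ and known auxiliary information. The target is $T=\sum_i y_i$. The sample $A$ has independent indicators $I_i$ with means $\pi_i$. Put $d_i=1/\pi_i-1$. Expectations are over the design and any auxiliary randomization. The relation between $y_i$ and $\pi_i$ is unrestricted.

A *learner* maps a training set $S\subset U$ to a vector $m(S)\in\mathbb R^N$, using the frame and $(y_j)_{j\in S}$. A function $S\mapsto f(S)\in\mathbb R^N$ is *honest* if $f_i(S)=f_i(S\setminus i)$ for every $i$. Write
$$\Delta_jf(S)=f(S\cup j)-f(S\setminus j).$$
An honest prediction rule $f$, with residuals $e=y-f$, gives the estimator
$$\widehat T[f]=\sum_{i\in U}f_i(A)+\sum_{i\in A}\frac{e_i(A)}{\pi_i}=T+\delta(e),\qquad \delta(e):=\sum_{i\in U}\Big(\frac{I_i}{\pi_i}-1\Big)e_i(A).$$
The following identity is familiar from leave-one-out adjustment; compare Wu and Gagnon-Bartsch (2018).

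**Lemma 1 (Exact covariance).** For honest $e,e'$ we have $E\delta(e)=0$ and
$$E\,\delta(e)\delta(e')=\sum_i d_iE(e_ie_i')+\sum_{i\ne j}(1-\pi_i)(1-\pi_j)E(\Delta_je_i\,\Delta_ie'_j).\tag{1}$$
Consequently
$$\widehat V(e)=\sum_{i\in A}\frac{d_i}{\pi_i}e_i(A)^2+\sum_{i\ne j\in A}d_id_j\,\Delta_je_i(A)\,\Delta_ie_j(A)\tag{2}$$
is unbiased for $\operatorname{Var}\delta(e)$.

Formula (2) is computable from the sample, since it involves only deletions of sampled units.

### 2.2 Sample-split regression

The SREG estimator $\widehat T_{\rm SREG}$ assigns independent uniform labels in $\{1,\dots,K\}$ to the units. It predicts each unit from the sampled units with a different label. Put $q=1-1/K$.

Let $S^{[t]}$ be the *$t$-thinning* of $S$, which keeps each element independently with probability $t$. Define the honest bagged rule
$$(\mathcal B_tm)_i(S)=E\,m_i\big((S\setminus i)^{[t]}\big).$$
Averaging SREG over all splits gives
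$$\overline T:=E(\widehat T_{\rm SREG}\mid A)=\widehat T[\mathcal B_qm].$$

### 2.3 Diagnosing the failure for inconsistent learners

Take $\pi_i=1/2$ in both examples.

**Example 1 (Local dependence).** Let the population consist of pairs sharing an outcome $\pm1$. Predict the partner's outcome if the partner is in the training set, and zero otherwise. For $K=10$, formula (1) gives $\operatorname{Var}\widehat T_{\rm SREG}=0.775N$. The usual variance estimator is the first sum in (2), which equals $0.55N+o_p(N)$. The pairs contribute independently, so the nominal 95% interval has limiting coverage about 90%. The second sum in (2) corrects this.

**Example 2 (Global dependence).** Let half of the outcomes be $1$ and half be $-1$. Predict the training majority at every unit. Then
$$N^{-1/2}(\overline T-T)\xrightarrow{d}G-\psi(G)G',\qquad \psi(x)=2\Phi\big(x\sqrt{(K-1)/2}\big)-1,$$
where $G,G'$ are independent standard normal variables. The fourth cumulant is
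$$6\operatorname{Cov}\{G^2,\psi(G)^2\}+3\operatorname{Var}\{\psi(G)^2\}>0.$$

In Example 2, bagging mixes the two possible fits in proportions that depend on $G$. Fixed equal proportions would give a normal limit with smaller variance. The task is to achieve this for a black-box learner, without knowing which statistics play the role of $G$.

## 3 Proposal: Selected-Bag Regression Estimation

There are three tuning constants: an integer $M\ge2$, and reciprocals of positive integers $\eta$ and $\gamma$, with $\eta\le1-q^{1/4}$.

### 3.1 Nested subsamples

Set
$$s=\frac{\sqrt q}{1-\eta},\qquad \pi_i'=(1-\eta)\pi_i,\qquad d_i'=1/\pi_i'-1.$$
The outer training set is $A'=A^{[1-\eta]}$. A bag $B$ is an $s$-thinning of $A'$. On a bag we use the predictions $\overline m=\mathcal B_{\sqrt q}m$ and the residuals $r=y-\overline m$. Since $(1-\eta)s\sqrt q=q$, the learner sees the same training fraction as in SREG.

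### 3.2 Scoring pairs of bags

For a bag $B$, define a vector and a matrix by
$$v_i(B)=\frac{1\{i\in B\}}{s}\sqrt{\frac{d_i'}{N\pi_i'}}\;r_i(B),\qquad J_{ij}(B)=\frac{1\{i,j\in B\}}{s}\sqrt{\frac{d_i'd_j'}{N}}\;\Delta_jr_i(B).$$
Obtain $J_\gamma(B)$ by replacing each singular value $\sigma$ of $J(B)$ with $\min(\sigma,\gamma)$. The score of a pair of bags is
$$\widehat Q_\gamma(B,B')=(1+\eta)\,v(B)^\top v(B')+\operatorname{tr}\{J_\gamma(B)J_\gamma(B')\}.\tag{3}$$
This is a two-bag version of (2). Capping the singular values retains local dependence and discards global dependence. The factor $1+\eta$ makes the limiting criterion strictly convex.

### 3.3 Selection and aggregation

Define a new learner $m^\sharp$ on a training set $S$ as follows.

1. Draw independent $s$-thinnings $B_1,\dots,B_{M^2}$ of $S$.
2. Among subsets $\Lambda\subset\{1,\dots,M^2\}$ of size $M$, let $\widehat\Lambda$ minimize $\sum_{\lambda\ne\lambda'\in\Lambda}\widehat Q_\gamma(B_\lambda,B_{\lambda'})$. Break ties lexicographically.
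3. Let $m^\sharp(S)$ be the expectation of $M^{-1}\sum_{\lambda\in\widehat\Lambda}\overline m(B_\lambda)$ over the draws.

The SBREG estimator and its variance estimator are
$$\widehat T_{\rm SB}=\widehat T[\mathcal B_{1-\eta}m^\sharp],\qquad \widehat V_{\rm SB}=\widehat V(y-\mathcal B_{1-\eta}m^\sharp).$$
Thus SBREG is itself a split-averaged SREG estimator, with learner $m^\sharp$ and $1/\eta$ folds.

## 4 Design-Based Asymptotic Theory

Fix $K\ge2$, $\pi_*>0$ and $b<\infty$. A *problem* is a tuple $(N,\pi,y,m)$ satisfying the following conditions.

**(A1) Design.** Sampling is Poisson, with $\pi_*\le\pi_i\le1-\pi_*$.

**(A2) Fourth moments.** $N^{-1}\sum_iy_i^4\le b^4$.

**(A3) Bounded predictions.** $|m_i(S)|\le b$ for all $i$ and $S$.

Condition (A3) can be enforced by clipping. The learner may change arbitrarily with $N$, and there is no condition on the auxiliary variables.

Let $W=(\widehat T_{\rm SB}-T)/\sqrt N$ and $\widehat v=\widehat V_{\rm SB}/N$. Let $Z$ be an independent standard normal variable, and let $d_{\rm BL}$ be the bounded Lipschitz distance between laws. For fixed tuning constants, define
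$$\begin{aligned}\operatorname{Err}={}&d_{\rm BL}\big\{(W,\widehat v),\,(Z\sqrt{\widehat v_+},\widehat v)\big\}+E\widehat v_-\\&+N^{-1}\big\{\operatorname{Var}\widehat T_{\rm SB}+E(\overline T-\widehat T_{\rm SB})^2-\operatorname{Var}\overline T\big\}_+ .\end{aligned}$$

**Proposition 2 (Fixed tuning).** Fix $\eta$. Consider a sequence of problems with $N\to\infty$ along which $\operatorname{Err}$ converges for every $(M,\gamma)$. Then
$$\limsup_{M\to\infty}\ \limsup_{\gamma\to0}\ \lim_{N\to\infty}\operatorname{Err}\le C_0\eta,$$
where $C_0$ depends only on $(K,\pi_*,b)$.

Every sequence has a subsequence of this kind. Randomizing the tuning constants makes the result uniform.

**Theorem 3 (Normality and domination).** There are finitely supported laws $\nu_N$, depending only on $(N,K,\pi_*,b)$, with the following property. Draw $(\eta,M,\gamma)$ from $\nu_N$, independently of everything else. Then, uniformly over problems satisfying (A1)–(A3):

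(a) $E\widehat T_{\rm SB}=T$ and $E\widehat V_{\rm SB}=\operatorname{Var}\widehat T_{\rm SB}$.

(b) $d_{\rm BL}\{(W,\widehat v),(Z\sqrt{\widehat v_+},\widehat v)\}\to0$ and $E\widehat v_-\to0$.

(c) For both $\widehat T=\widehat T_{\rm SREG}$ and $\widehat T=\overline T$,
$$\operatorname{Var}\widehat T_{\rm SB}+E(\widehat T-\widehat T_{\rm SB})^2\le\operatorname{Var}\widehat T+o(N).\tag{4}$$

**Corollary 4 (Wald intervals).** Use the tuning of Theorem 3. Along any sequence of problems in which $\widehat v$ is bounded away from zero in probability,
$$\frac{\widehat T_{\rm SB}-T}{\widehat V_{\rm SB}^{1/2}}\xrightarrow{d}N(0,1).$$
Without that condition, for each $c>0$ the interval
$$\widehat T_{\rm SB}\pm z_{1-\alpha/2}\{(\widehat V_{\rm SB})_++cN\}^{1/2}$$
has uniform asymptotic coverage at least $1-\alpha$. Its mean squared length is at most $4z_{1-\alpha/2}^2\{\operatorname{Var}\overline T+cN+o(N)\}$.

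**Corollary 5 (Non-normality implies inefficiency).** With the same tuning, and either estimator $\widehat T$ in (4),
$$d_{\rm BL}\Big(\frac{\widehat T-T}{\sqrt N},\ Z\sqrt{\widehat v_+}\Big)\le\Big(\frac{\operatorname{Var}\widehat T-\operatorname{Var}\widehat T_{\rm SB}}{N}\Big)_+^{1/2}+o(1).$$

**Remark 1 (Discussion of the theory).** If the learner is consistent in prediction norm for a bounded target, Lemma 1 of Kwon et al. (2026) and (4) show that SBREG is asymptotically at least as precise as the oracle difference estimator. Theorem 3 continues to apply when no such target exists.

The variance $\widehat v$ need not converge to a constant. A learner may predict well exactly when one particular unit is sampled. The proof shows that dependence on individual inclusion indicators is the only randomness left in the limiting variance. Such indicators are asymptotically independent of the standardized error.

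## 5 Stratified and Rejective Sampling

Suppose there is a fixed number of strata, each of size proportional to $N$. Suppose the sample is a Poisson sample satisfying (A1), conditioned on the count in each stratum equaling its expectation. This includes simple random, stratified simple random and rejective sampling.

**Proposition 6.** Assume (A2) and (A3), and fix $t\in(0,1)$. Without using outcomes, one can draw $\widetilde A\subset A$ whose law is within total variation distance $O(e^{-cN})$ of the Poisson design with odds $t\pi_i/(1-\pi_i)$, for some $c>0$. If all estimators are computed from $\widetilde A$ under that design, then Theorem 3(b), Theorem 3(c) and Corollary 4 hold. Theorem 3(a) holds up to exponentially small errors.

The variance comparison here is with SREG on $\widetilde A$. We do not claim domination of SREG computed from the full fixed-size sample.

## 6 Concluding Remarks

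Under (A1)–(A3), asymptotically valid Wald inference imposes no further restriction on the learner and no first-order loss relative to cross-fitting. Every SREG estimator is asymptotically matched or improved by a cross-fitted estimator with a mixed normal law and an observable variance.

The result establishes what is attainable, but it is not yet a practical algorithm. The law $\nu_N$ is not explicit, and we have not analyzed Monte Carlo approximation of the nested averages. Quantitative tuning rules are the main remaining question. Domination under dependent designs is another.

## Supplementary Material: Proofs

### S1 Preliminaries

**Proof of Lemma 1.** Put $\xi_i=I_i/\pi_i-1$. Honesty gives $E\xi_ie_i=0$ and $E\xi_i^2e_ie_i'=d_iEe_ie_i'$.

For $i\ne j$, condition on all indicators except $I_i,I_j$. Then $\xi_je_i$ and $\xi_ie_j'$ are independent, with means $(1-\pi_j)\Delta_je_i$ and $(1-\pi_i)\Delta_ie_j'$. This proves (1).

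Finally, $e_i^2$ is free of $I_i$, and $\Delta_je_i\Delta_ie_j$ is free of $(I_i,I_j)$. Inverse probability weighting therefore gives (2). ∎

**Fourier notation.** The sets $A,A',B$ are Poisson samples, which we call the three *levels*. For a sample $S$ with probabilities $p_j$, put
$$\chi_j=\frac{1\{j\in S\}-p_j}{\sqrt{p_j(1-p_j)}},\qquad \nabla_j=\sqrt{p_j(1-p_j)}\,\Delta_j.$$
Write $\chi_X$ and $\nabla_X$ for products over $j\in X$. A function with values in a Euclidean space has an expansion $f=\sum_X\widehat f(X)\chi_X$. Define
$$\|f\|^2=E|f|^2,\qquad \|f\|_*^2=\|f\|^2+\sum_j\|\nabla_jf\|^2=\sum_X(1+|X|)|\widehat f(X)|^2 .$$
For prediction and residual vectors we use the inner product $\langle x,x'\rangle=N^{-1}x^\top x'$. For matrices we use the Frobenius inner product. Put $Df=N^{-1/2}(\Delta_jf_i)_{ij}$.

For a unit vector $u$ indexed by the subsets of a given size $a\ge1$, let $\nabla_u=\sum_Pu_P\nabla_P$. Define
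$$\omega(f)=\sup_{a\ge1}\ \sup_u\|\nabla_uf\|.$$
If $f$ has degree at most $k$, then $\sum_P\|\nabla_Pf\|^2\le2^k\|f\|^2$. By hypercontractivity, each of its $L^p$ norms is at most a constant times $\|f\|$, uniformly in $N$ (O'Donnell, 2014, Chapter 10).

If $S$ is a $t$-thinning of a sample $S'$ with probabilities $p_j'$, then
$$E\{\chi_j(S)\mid S'\}=\rho_j\chi_j(S'),\qquad \rho_j^2=\frac{t(1-p_j')}{1-tp_j'}\le t.$$
Write $Rf=E\{f(B)\mid A'\}$ and $R'f=E\{f(A')\mid A\}$. These operators multiply Fourier coefficients by products of the $\rho_j$. They preserve honesty and degree, do not increase $\omega$, and satisfy
$$\|Rf\|_*\le C\|f\|,\qquad \|R'f\|_*\le C_\eta\|f\|.\tag{5}$$
The first constant is independent of $\eta$, because $s\le q^{1/4}$.

For honest $e,e'$, formulas (1) and (2) and the Cauchy–Schwarz inequality give
$$\begin{aligned}E\delta(e)^2&\le CN\|e\|_*^2,\\ E|\widehat V(e)-\widehat V(e')|&\le CN\|e-e'\|_*(\|e\|_*+\|e'\|_*).\end{aligned}\tag{6}$$
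Let $\delta'$ be the analogue of $\delta$ at level $A'$. Honesty implies $E\{\delta'(e)\mid A\}=\delta(R'e)$.

**Limits.** Through Section S5, fix $\eta$, a sequence of problems, and a nonprincipal ultrafilter on its indices. All limits in $N$ are along this ultrafilter.

We use the Loeb probability space $\Omega$ of the spaces carrying $(A,A',B_1,B_2,\dots)$ (Loeb, 1975). Only the following standard properties are needed.

- A tight sequence of real random variables defines a random variable on $\Omega$. This respects continuous operations, and it respects expectations under uniform integrability.
- A sequence of sigma-fields $\mathcal G_N$ defines a sigma-field $\mathcal G$. Each event of $\mathcal G$ is almost surely the limit of $\mathcal G_N$-events. Conditional expectations of bounded sequences pass to the limit.

A *polynomial* will mean a sequence of functions with bounded degree and bounded norm. It is *regular* if $\lim\omega=0$. A *field* is an honest $\mathbb R^N$-valued polynomial with $\sup_N\max_iEf_i^2<\infty$.

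Norm-bounded sequences of $\mathbb R^N$-valued functions at level $B$, modulo null sequences, form a Hilbert space under $\lim\|\cdot\|$. Let $\mathcal H$ be the closure of the regular fields in this space.

### S2 Regular fields

Let $(S,S')$ be two of the samples $A,A',B_1,B_2,\dots$, possibly the same one. Their pairs of indicators are independent across units. For bounded deterministic weights, put
$$\Theta(f,f')=\frac1N\sum_iw_if_i(S)f_i'(S')+\frac1N\sum_{i\ne j}w_{ij}\Delta_jf_i(S)\Delta_if_j'(S').$$
Let $\iota_i=1\{i\in S\cap S'\}/P(i\in S\cap S')$. Define $\widehat\Theta$ by inserting $\iota_i$ in the first sum and $\iota_i\iota_j$ in the second.

**Lemma S1 (Concentration).**

(a) For regular polynomials $h,h'$ with values in the same space, $\operatorname{Var}\langle h(S),h'(S')\rangle\to0$.

(b) For a regular field $h$, $E\|Dh\|_{\rm op}^4\to0$.

(c) For regular fields, $\Theta-E\Theta$ and $\widehat\Theta-E\Theta$ tend to zero in $L^2$.

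*Proof.* (a) Let $\chi,\chi'$ be the bases for $S,S'$. Write $\chi_j\chi_j'=E(\chi_j\chi_j')+\zeta_j$, where $\zeta_j$ is bounded and centered. Substituting into the Fourier expansions gives
$$\langle h(S),h'(S')\rangle=\sum_{P,P'}G(P,P')\,\chi_{P\setminus P'}\,\chi'_{P'\setminus P}\,\zeta_{P\cap P'},\tag{7}$$
where $G(P,P')=E\langle\nabla_Ph(S),\nabla_{P'}h'(S')\rangle$.

Terms with different unions $P\cup P'$ are orthogonal, and only boundedly many nonzero terms share a union. The variance is therefore at most $C\sum_{P\cup P'\ne\emptyset}G(P,P')^2$. For $a\ge1$, duality gives
$$\sum_{|P|=a}G(P,P')^2\le\omega(h)^2\|\nabla_{P'}h'\|^2.$$
Sum over $P'$ and $a$, and treat $P=\emptyset$ symmetrically. The variance is at most $C\{\omega(h)^2+\omega(h')^2\}$.

(b) Apply (7), with $S=S'$, to $\nabla_jh$ and $\nabla_{j'}h$. Keep the constant term and sum over $j,j'$. With $G$ formed from $(h,h)$,
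$$E\|Dh\|_{\rm op}^4\le C\sum_{j,j'}E\langle\nabla_jh,\nabla_{j'}h\rangle^2\le C\sum_{P,P'\ne\emptyset}G(P,P')^2\le C\omega(h)^2.$$

(c) The polynomial $Dh$ is regular, because $\nabla_u$ commutes with $D$ and $\|D\nabla_uh\|\le C\|\nabla_uh\|$. Transposition and bounded entrywise weights preserve regularity. So (a) gives the claim for $\Theta$.

For $\widehat\Theta$, suppose $F_i$ is free of unit $i$ and has Hoeffding components of order at most $k$. Each component of $\sum_i(\iota_i-1)F_i$ receives contributions from at most $k+1$ indices. Hence
$$E\Big\{\sum_i(\iota_i-1)F_i\Big\}^2\le C(k+1)\sum_iEF_i^2.\tag{8}$$
For $F_i=w_ih_ih_i'$, the right side is $O(N)$.

For the double sum, write $\iota_i\iota_j-1=(\iota_i-1)\iota_j+(\iota_j-1)$. The first part has $F_i=\sum_jw_{ij}\iota_j\Delta_jh_i\Delta_ih_j'$. By Cauchy–Schwarz and hypercontractivity,
$$EF_i^2\le C\sum_jE(\Delta_jh_i)^2\sum_{j'}E(\Delta_ih'_{j'})^2\le C\sum_{j'}E(\Delta_ih'_{j'})^2.$$
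The sum over $i$ is $O(N)$. The second part is symmetric. Thus (8) gives $E(\widehat\Theta-\Theta)^2=O(1/N)$. ∎

The next proof uses discrete integration by parts, as in Nourdin, Peccati and Reinert (2010).

**Lemma S2 (Normality).** Let $h$ be a regular field at level $A$. Put $F=\delta(h)/\sqrt N$ and $\sigma^2=\lim EF^2$. Then $F\xrightarrow{d}N(0,\sigma^2)$, and $\widehat V(h)/N\to\sigma^2$ in $L^2$.

*Proof.* The second claim is Lemma S1(c). For the first, note that
$$\widehat F(X)=N^{-1/2}\sum_{j\in X}\sqrt{d_j}\,\widehat h_j(X\setminus j).$$
For unit vectors $u,u'$ indexed by nonempty sets of fixed sizes,
$$E\nabla_u\nabla_{u'}F=\sum_{P\cap P'=\emptyset}u_Pu'_{P'}\widehat F(P\cup P').$$
The terms with $j\in P$ sum to
$$N^{-1/2}\sum_P\sum_{j\in P}u_P\sqrt{d_j}\ \widehat{\nabla_{u'}h_j}(P\setminus j).$$
By Cauchy–Schwarz this is at most $C\omega(h)$ in absolute value, and the same holds for the terms with $j\in P'$. Taking the supremum over $u'$ gives $\operatorname{Var}(\nabla_uF)\le C\omega(h)^2$. Therefore $(\sqrt N\,\nabla_iF)_i$ is a regular polynomial.

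By Lemma S1(a), the variable $\Gamma=N^{-1/2}\sum_i\sqrt{d_i}\,h_i\nabla_iF$ concentrates at its mean $EF^2$. Honesty and Taylor's formula give
$$E(Fe^{\mathrm itF})=N^{-1/2}\sum_i\sqrt{d_i}\,E(h_i\nabla_ie^{\mathrm itF})=\mathrm it\,E(\Gamma e^{\mathrm itF})+O(t^2N^{-1/2}).$$
The remainder bound uses $\sum_iE\{|h_i|(\nabla_iF)^2\}\le C$, which follows from hypercontractivity. The characteristic function thus satisfies $\varphi'(t)=-t\sigma^2\varphi(t)+o(1)$ locally uniformly, and the claim follows. ∎

### S3 Decomposition of an arbitrary bagged learner

Decompositions of scalar polynomials into regular ones appear in De and Servedio (2014), Kane (2017), and Herry, Malicet and Poly (2024). We need a vector version in which every irregular factor is scalar.

**Lemma S3 (Decomposition).** For every $\kappa>0$ there are scalar polynomials $g_1,\dots,g_L$ and regular fields $h_1,\dots,h_L$ at level $B$ such that
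$$\lim\Big\|r-\sum_{l=1}^Lg_lh_l\Big\|_*\le\kappa .$$

*Proof.* The degree-$k$ part of each $\overline m_i$ has squared norm at most $b^2q^{k/2}$. Truncating the degree, and clipping $y$ using (A2), therefore approximates $r$ in $\|\cdot\|_*$ by a field. The two norms are equivalent in bounded degree. So it suffices to approximate each field of degree at most $k$, in $\|\cdot\|$, by sums of products $gh$ with $h$ regular and $\deg g+\deg h\le k$.

We use induction on $k$. Fields of degree zero are regular.

Multiplication by a scalar polynomial $g$ is continuous in bounded degree, by hypercontractivity. If $f$ is a field, then $gf$ differs from a field by a null sequence. Indeed, averaging $g$ over unit $i$ in row $i$ restores honesty, and the squared norm of the change is at most $CN^{-1}\sum_iE(\nabla_ig)^2=O(1/N)$.

Let $\mathcal M_k$ be the closure of the homogeneous fields of degree $k$. Let $\mathcal P_k\subset\mathcal M_k$ be the closed span of the degree-$k$ parts of products $gf$, where $g$ is homogeneous of degree $a\ge1$ and $f$ is a homogeneous field of degree $k-a$. The induction hypothesis applies both to $f$ and to the lower-degree part of $gf$. Hence every element of $\mathcal P_k$ has the required approximations.

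Now let $h\in\mathcal M_k$ be orthogonal to $\mathcal P_k$, and represent it by honest homogeneous functions. Take any sequence of unit vectors $u$ on sets of size $a$, and put $g_u=\sum_Pu_P\chi_P$. The operator $\nabla_u$ acts boundedly on each row, so $\nabla_uh\in\mathcal M_{k-a}$. For every homogeneous field $f$ of degree $k-a$,
$$\lim E\langle\nabla_uh,f\rangle=\lim E\langle h,g_uf\rangle=0.$$
Thus $\nabla_uh=0$. Choosing maximizing vectors $u$ gives $\lim\omega(h)=0$.

Finally, set to zero the rows of $h$ whose $L^2$ norm exceeds $c$. This gives a regular field. These fields converge to $h$ as $c\to\infty$, because $h$ is a limit of sequences with bounded rows. ∎

For $f=\sum_lg_lh_l$, regard $\sum_lg_l(B_\lambda)h_l$ as a random element of $\mathcal H$ on $\Omega$. Its coefficients are random, while the $h_l$ are fixed vectors of $\mathcal H$. By Lemma S1(a), its squared norm is the limit of $|f(B_\lambda)|^2$. This correspondence is therefore an isometry into $L^2(\Omega;\mathcal H)$.

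Lemma S3 now assigns a random element $H_\lambda$ to $r(B_\lambda)$. The $H_\lambda$ take values in a separable subspace. They are conditionally independent and identically distributed given the sigma-field $\mathcal A$ defined by $A'$. On $\Omega$, for $\lambda\ne\lambda'$ and any regular field $h$,
$$\begin{aligned}|r(B_\lambda)|^2&=\|H_\lambda\|^2\le4b^2,\\ \langle r(B_\lambda),r(B_{\lambda'})\rangle&=\langle RH_\lambda,RH_{\lambda'}\rangle,\\ \langle r(B_\lambda),(Rh)(A')\rangle&=\langle RH_\lambda,Rh\rangle.\end{aligned}\tag{9}$$
These identities hold for finite sums by Lemma S1(a), and they extend by $L^1$ continuity.

Define bilinear forms on $\mathcal H$ by
$$Q_0(h,h')=\lim\frac{E\,\delta'(Rh)\delta'(Rh')}{N},\qquad Q(h,h')=Q_0(h,h')+\eta\lim\frac1N\sum_id_i'E\{(Rh)_i(Rh')_i\}.$$
Write $Q(h)=Q(h,h)$. By (5) and (6), both forms are bounded uniformly in $\eta$. Since $Q_0$ is a covariance,
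$$Q(h)\ge c\eta\|Rh\|^2.\tag{10}$$

**Lemma S4 (Limit of the score).** For $\lambda\ne\lambda'$, the variable on $\Omega$ defined by $\widehat Q_\gamma(B_\lambda,B_{\lambda'})$ converges to $Q(H_\lambda,H_{\lambda'})$ in $L^1$ as $\gamma\to0$.

*Proof.* Capping singular values is the metric projection onto an operator-norm ball, so it is 1-Lipschitz in Frobenius norm. The score is therefore $L^1$-continuous in $r$ under $\|\cdot\|_*$, uniformly in $\gamma$. By Lemma S3 we may replace $r$ by $f=\sum_{l\le L}g_lh_l$.

The product rule $\Delta_j(gh)=g\Delta_jh+h\Delta_jg\pm\Delta_jg\,\Delta_jh$ gives
$$Df=\sum_lg_lDh_l+Y+\mathcal E,\qquad \operatorname{rank}Y\le L,\tag{11}$$
where
$$\|\mathcal E\|_F\le\sum_l\Big\{\sum_j(\Delta_jg_l)^2\Big\}^{1/2}\|Dh_l\|_{\rm op}.$$
By Lemma S1(b) and hypercontractivity, $\|\mathcal E\|_F$ and $\|\sum_lg_lDh_l\|_{\rm op}$ tend to zero in $L^2$. Also, $\|Y\|_F$ has bounded moments. The matrix $J$ is obtained from $Df$ by multiplying on both sides by a bounded diagonal matrix, so it has the same kind of decomposition.

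Suppose $\|X\|_{\rm op}\le\gamma$ and $\operatorname{rank}Y\le L$. Then $X+Y$ has at most $L$ singular values above $\gamma$. Hence $(X+Y)_\gamma-X$ has rank at most $2L$ and operator norm at most $2\gamma$. Its Frobenius norm is at most $2\gamma\sqrt{2L}$.

Up to an error vanishing with $\gamma$, the score therefore equals
$$\sum_{l,l'}g_l(B_\lambda)g_{l'}(B_{\lambda'})\,\widehat\Theta(h_l,h_{l'}),$$
with weights $w_i=(1+\eta)d_i'$ and $w_{ij}=s^2(1-\pi_i')(1-\pi_j')$. Here we used $P(i\in B_\lambda\cap B_{\lambda'})=s^2\pi_i'$. Since $\Delta_jRh=sR\Delta_jh$, formula (1) gives $\lim E\Theta(h_l,h_{l'})=Q(h_l,h_{l'})$. Lemma S1(c) completes the proof. ∎

### S4 The set of attainable fits

Let $\mathcal D\subset\mathcal A$ be generated by the variables $1\{j_N\in A'\}$, as $(j_N)$ ranges over all sequences of units. Every square-integrable $\mathcal D$-measurable variable can be approximated by functions of finitely many such indicators.

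We use the following consequence of Mossel (2010, Theorem 1.14 and Proposition 1.15).

> Consider independent pairs of binary variables. Suppose their nonzero atom probabilities are at least $c_1>0$ and their absolute correlations are at most $\rho<1$. For each $\varepsilon>0$ there are $k,\tau,c>0$, depending only on $(\varepsilon,c_1,\rho)$, with the following property. Let $f$ and $g$ be $[0,1]$-valued functions of the first and second coordinates, respectively, with means at least $\varepsilon$. If
> $$\sum_{X\ni j,\ |X|\le k}\{\widehat f(X)^2+\widehat g(X)^2\}\le\tau\quad\text{for every }j,\tag{12}$$
> then $E(fg)\ge c$.

**Lemma S5 (Conditional support).** For every event $E$ of $\Omega$ determined by $B_1$,
$$\{P(E\mid\mathcal A)>0\}=\{P(E\mid\mathcal D)>0\}\quad\text{almost surely}.$$

*Proof.* Put $F=\{P(E\mid\mathcal A)=0\}$, so that $P(E\cap F)=0$. Represent $1_E$ and $1_F$ by sequences of indicators $f(B_1)$ and $g(A')$. Fix $\varepsilon$, and take $k,\tau,c$ as above.

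Any set of units of bounded size can be enlarged to a set $O$ of bounded size with the following property. After fixing both indicators of every unit in $O$, the restricted functions satisfy (12) with probability at least $1-\varepsilon$.

This is the usual energy increment argument; compare Jones (2016). Consider
$$\Psi(O)=\sum_X\{\widehat f(X)^2+\widehat g(X)^2\}\,2^{-|X\setminus O|}\le2.$$
If the property fails, add one violating unit for each bad restriction. This adds at most $3^{|O|}$ units and raises $\Psi$ by at least $\varepsilon\tau2^{-k}$. The process stops after boundedly many rounds.

Since $\lim E(fg)=0$, the restrictions that satisfy (12) and have both means at least $\varepsilon$ have vanishing probability. Therefore
$$\lim E\big[E(f\mid B_1\cap O)\,E(g\mid A'\cap O)\big]\le2\varepsilon.$$
Conditioning on $A'\cap O$ replaces the first factor by $E(f\mid A'\cap O)$.

Both $\varepsilon$ and the initial set were arbitrary. Martingale convergence gives $E\{P(E\mid\mathcal D)P(F\mid\mathcal D)\}=0$, so $P(E\mid\mathcal D)=0$ on $F$. The reverse implication follows from the tower property. ∎

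Apply Lemma S5 to the events that $H_1$ lies in a ball from a countable base. The conditional support of $H_1$ given $\mathcal A$ is then $\mathcal D$-measurable. Let $\mathcal K$ be its closed convex hull, a bounded $\mathcal D$-measurable random set.

By weak compactness, $Q$ has a minimizer $H^*$ on $\mathcal K$. It is unique by (10), because $R$ is bounded below on each degree and hence injective. It is $\mathcal D$-measurable, being the weak limit of a minimizing sequence chosen from a measurable dense sequence in $\mathcal K$. Convexity gives, for all $h\in\mathcal K$,
$$Q(h-H^*,H^*)\ge0,\qquad Q(h-H^*)\le Q(h)-Q(H^*).\tag{13}$$

### S5 Proof of Proposition 2

**Step 1: Selection finds $H^*$.** Put $\overline H_\Lambda=M^{-1}\sum_{\lambda\in\Lambda}H_\lambda$, which lies in $\mathcal K$ almost surely.

Conditionally on $\mathcal A$, approximate $H^*$ by a finite convex combination of support points. Small disjoint balls around these points have positive conditional probability. For large $M$, each ball therefore contains at least $M$ of $H_1,\dots,H_{M^2}$. Choosing indices in the right proportions shows that
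$$\min_\Lambda Q(\overline H_\Lambda)\to Q(H^*)\quad\text{almost surely}.$$
The diagonal terms omitted from the selection criterion contribute $O(1/M)$. Hence
$$Q(\overline H_{\widehat\Lambda})\le\min_\Lambda Q(\overline H_\Lambda)+\frac CM+2\max_{\lambda\ne\lambda'\le M^2}\big|\widehat Q_\gamma(B_\lambda,B_{\lambda'})-Q(H_\lambda,H_{\lambda'})\big|.$$
Lemma S4, (10), (13) and bounded convergence give
$$\lim_{M\to\infty}\limsup_{\gamma\to0}E\|R(\overline H_{\widehat\Lambda}-H^*)\|^2=0.\tag{14}$$

**Step 2: Approximation of the residuals.** Fix $\kappa\in(0,1)$. Since $H^*$ is $\mathcal D$-measurable, there are a set $O$ of bounded size and regular fields $h_z$, $z\subset O$, such that
$$H^\circ=\sum_z1\{A'\cap O=z\}\,h_z\quad\text{satisfies}\quad E\|H^\circ-H^*\|^2\le\kappa^2.$$
Average each $h_z$ over the units in $O$, and set its rows in $O$ to zero. The change has norm at most $|O|\,\omega(h_z)+o(1)$, so it does not alter $h_z$ in $\mathcal H$. Define the honest function
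$$r^\circ(A')=\sum_z1\{A'\cap O=z\}(Rh_z)(A').$$
Expanding the square and using (9) and Lemma S1(a), we have on $\Omega$
$$\Big|\frac1M\sum_{\lambda\in\widehat\Lambda}r(B_\lambda)-r^\circ(A')\Big|^2\le\|R(\overline H_{\widehat\Lambda}-H^\circ)\|^2+\frac{4b^2}M.$$
The left side is uniformly integrable in $N$. By Jensen's inequality, its expectation bounds $\|y-m^\sharp-r^\circ\|^2$.

Put $r_i^\sharp(S)=y_i-m_i^\sharp(S\setminus i)$. Conditioning on $i\notin A'$ in row $i$ gives
$$\|r^\sharp-r^\circ\|^2\le\pi_*^{-1}\|y-m^\sharp-r^\circ\|^2.$$
The residuals of SBREG are exactly $R'r^\sharp$. By (5) and (14),
$$\limsup_M\ \limsup_\gamma\ \lim_N\|R'r^\sharp-R'r^\circ\|_*\le C_\eta\kappa.\tag{15}$$
By (6), replacing $R'r^\sharp$ by $R'r^\circ$ changes the iterated limit of $\operatorname{Err}$ by at most $C_\eta\sqrt\kappa$. It remains to analyze $R'r^\circ$.

**Step 3: Mixed normality.** On the event $A\cap O=z'$, the function $R'r^\circ$ equals
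$$\sum_zP(A'\cap O=z\mid A\cap O=z')\,R'Rh_z.$$
This is a regular field that is free of the units in $O$ and has zero rows in $O$. On that event, $\delta(R'r^\circ)$ and $\widehat V(R'r^\circ)$ coincide with the corresponding statistics of this field. Those statistics are independent of $A\cap O$.

Apply Lemma S2 for each $z'$. The first two terms of $\operatorname{Err}$ tend to zero for $R'r^\circ$.

**Step 4: Variance comparison at level $A'$.** Put $F=\delta'(Rr)/\sqrt N$ and $F^\circ=\delta'(r^\circ)/\sqrt N$. Conditioning on $A'\cap O$ gives $\lim E(F^\circ)^2=EQ_0(H^\circ,H^\circ)$. We claim that
$$\lim E(FF^\circ)=EQ_0(H_1,H^\circ).\tag{16}$$
By (1), $E(FF^\circ)=E\Theta(r,r^\circ)$ for the pair $(B_1,A')$, with weights $w_i=d_i'$ and $w_{ij}=s(1-\pi_i')(1-\pi_j')$.

The terms with $i\in O$ contribute at most $CN^{-1/2}$, by Cauchy–Schwarz and the bound $\sum_jE(\Delta_jr_i)^2\le C$. For $i\notin O$, the operator $\Delta_i$ does not act on the indicators defining $r^\circ$. Thus
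$$E(FF^\circ)=\sum_zE\big[1\{A'\cap O=z\}\,\Theta(r,Rh_z)\big]+o(1).$$
By continuity, replace $r$ with a finite sum from Lemma S3, and use (11). The term $\mathcal E$ is negligible. The contribution of $Y$ is at most $C\sqrt L\,\|Y\|_F\|DRh_z\|_{\rm op}$, which tends to zero in $L^1$.

What remains of $\Theta$ is $\sum_lg_l(B_1)\Theta(h_l,Rh_z)$. By Lemma S1(c), $\Theta(h_l,Rh_z)\to Q_0(h_l,h_z)$ in $L^2$. This proves (16).

Since $H_1\in\mathcal K$ almost surely, (13) and (16) give
$$\lim E\{(F-F^\circ)F^\circ\}=EQ_0(H_1-H^\circ,H^\circ)\ge-C(\eta+\kappa).$$
Equivalently,
$$\lim\big\{E(F^\circ)^2+E(F-F^\circ)^2\big\}\le\lim EF^2+C(\eta+\kappa),\tag{17}$$
where $C$ depends only on $(K,\pi_*,b)$.

**Step 5: Return to level $A$.** We have
$$E(F^\circ\mid A)=\frac{\delta(R'r^\circ)}{\sqrt N},\qquad E(F\mid A)=\frac{\overline T-T}{\sqrt N}.$$
Conditioning on $A$ does not increase either term on the left of (17).

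For the right side, put $p_j=\sqrt q\,\pi_j$ and $d_j^B=1/p_j-1$. Expand the level-$B$ analogue of $\delta(r)$ as
$$\sum_Xa_X\prod_{j\in X}\Big(\frac{1\{j\in B\}}{p_j}-1\Big).$$
Its variance is $\sum_Xa_X^2\prod_{j\in X}d_j^B\le CN$, by (6). Conditioning on $A'$ or $A$ keeps the coefficients $a_X$ and replaces $d_j^B$ by $d_j'$ or $d_j$.

Now $d_j'\le q^{1/4}d_j^B$ and $0\le1-d_j/d_j'\le C\eta$. Therefore
$$NEF^2-\operatorname{Var}\overline T\le C\eta\sum_Xa_X^2\,|X|\,q^{|X|/4}\prod_{j\in X}d_j^B\le C\eta N.$$
For $R'r^\circ$, the last term of $\operatorname{Err}$ thus has limit at most $C(\eta+\kappa)$. Combine this with Step 3 and (15), and let $\kappa\to0$. ∎

### S6 Proofs of the remaining results

**Proof of Theorem 3.** Part (a) follows from Lemma 1, conditionally on the tuning constants.

Fix $\eta$. Since $|m_i^\sharp|\le b$, (5) and (6) bound $\operatorname{Err}$ by a constant $C_\eta$. Each problem has an error profile $(M,\gamma)\mapsto\operatorname{Err}$, which is a point in a countable product of copies of $[0,C_\eta]$. Let $\mathcal C$ be the compact set of limits of profiles along sequences with $N\to\infty$.

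Proposition 2 applies to every $e\in\mathcal C$. For any probability measure $\mu$ on $\mathcal C$, two applications of the reverse Fatou lemma give
$$\inf_{M,\gamma}\int e(M,\gamma)\,\mu(de)\le C_0\eta.$$
The measures $\mu$ form a weakly compact convex set, and the coordinate maps are continuous. By the minimax theorem, some finitely supported law $\nu$ satisfies
$$\sup_{e\in\mathcal C}\int e\,d\nu<(C_0+1)\eta.$$
The same bound holds for every problem with $N$ sufficiently large. Otherwise, a subsequential limit of violating profiles would contradict it.

Now let $\eta$ decrease to zero slowly with $N$, and use the corresponding law $\nu$. The expected value of $\operatorname{Err}$ tends to zero uniformly. Since $d_{\rm BL}$ is convex under mixtures, this proves (b), and (c) for $\overline T$.

Finally, $\widehat T_{\rm SREG}-\overline T$ has mean zero given $A$ and the tuning constants. Adding its second moment to both sides proves (c) for SREG. ∎

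**Proof of Corollaries 4 and 5.** We have $\operatorname{Var}\overline T=O(N)$, so Theorem 3 bounds $E|\widehat v|$. By (b), every subsequence has a further subsequence along which $(W,\widehat v)\xrightarrow{d}(Z\sqrt v,v)$, with $v\ge0$ independent of $Z$.

If $v>0$ almost surely, the continuous mapping theorem gives the studentized limit. In general, the portmanteau theorem gives the coverage bound. The length bound follows from (a), (b) and (c). Corollary 5 follows from (b), (4) and the triangle inequality. ∎

**Proof of Proposition 6.** For independent Bernoulli variables, the conditional expectation of an increasing function given their sum is nondecreasing in that sum (Efron, 1965). By Strassen's (1965) theorem, rejective samples with the same odds and sizes $k\le n$ can therefore be coupled so that the first is contained in the second. Multiplying all odds by $t$ leaves these rejective laws unchanged.

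In each stratum, draw the size $k$ of a Poisson sample with the reduced odds. If $k$ does not exceed the stratum sample size, extract a subsample of size $k$ by this coupling. Otherwise keep the whole stratum sample. By Hoeffding's inequality, the second case has probability $O(e^{-cN})$.

All the estimators are bounded by a polynomial in $N$. Both the distributional statements and the moment statements therefore transfer. ∎

## References

An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.

Caruana, R., Niculescu-Mizil, A., Crew, G. and Ksikes, A. (2004). Ensemble selection from libraries of models. *Proceedings of ICML*.

De, A. and Servedio, R. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proceedings of STOC*.

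Efron, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

Jones, C. (2016). A noisy-influence regularity lemma for Boolean functions. Preprint.

Kane, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Annals of Probability* 45.

Kwon, Y., Yang, S. and Kim, J. K. (2026). Sample-split REGression SREG: a robust estimator for high-dimensional survey data. arXiv:2604.07636.

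Loeb, P. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. *Transactions of the American Mathematical Society* 211.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Annals of Statistics* 53.

Luedtke, A. and van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Mossel, E. (2010). Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis* 19.

Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. *Electronic Journal of Probability* 15.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. *Journal of the American Statistical Association* 51.

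Riaño, M. E. (2026). Model-assisted estimation with a training subsample: a two-phase sampling approach with design-based variance estimation. arXiv:2609.04082.

Rubin, D. and van der Laan, M. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *International Journal of Biostatistics* 4.

Sanguiao Sande, L. and Zhang, L.-C. (2021). Design-unbiased statistical learning in survey sampling. *Sankhyā A* 83.

Soloff, J., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* 25.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Wu, E. and Gagnon-Bartsch, J. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42.
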